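# P-Hardness of the Self-Consistent Fermi Operator with Application to Iteration Counts for Lattice Hartree Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fermi operator of a given Hamiltonian can be evaluated with a number of matrix multiplications that is nearly logarithmic in the inverse temperature $\beta$. We show that, unless $\mathrm P=\mathrm{NC}$, no polylogarithmic worst-case count is possible when the Hamiltonian must be self-consistent, even for lattice Hartree models with a strictly convex free energy. We prove that computing the density is P-hard in two settings. The first is a dilute Coulomb gas in a three dimensional periodic potential, with a relative error of 90% allowed. The second is the weakly disordered Anderson model near half filling, with on-site, screened or Coulomb repulsion, at a temperature and accuracy that are inverse powers of the system size. The lower bound covers every scheme whose individual iterations parallelize efficiently, including preconditioned mixing and Newton's method.

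## I. Introduction

A mean-field calculation at finite temperature has two nested parts. The inner part evaluates the Fermi operator of a one-particle Hamiltonian. The outer part changes the Hamiltonian until it agrees with the density that it produces. The cost of the calculation depends on how both parts behave as the temperature is lowered and the system grows.

Much is known about the inner part. If $\Delta\epsilon$ is the spectral width, polynomial expansions need a number of matrix multiplications proportional to $\beta\Delta\epsilon$ [1]. This was lowered to its square root [2] and then to its cube root [3]. The multipole representation of Lin, Lu, Car and E [4] needs only $O(\ln\beta\Delta\epsilon\cdot\ln\ln\beta\Delta\epsilon)$ multiplications. Related rational expansions are given in [5–7]. A footnote in [4] observes that the number of self-consistency iterations could introduce a further dependence on size, and leaves this question aside.

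Work on the outer part has mostly concerned particular methods. Long-wavelength charge sloshing slows unpreconditioned iterations in metals [1, 8], and increasingly general preconditioners have been designed against it [9–11]. At a fixed temperature, Levitt proved a size-independent convergence rate for small defects in a crystal [12]. The closest method-independent results are the hardness of the exact density functional and the NP-completeness of Hartree–Fock theory [13, 14]. They rely on many-body correlations or on nonconvexity. We know of no comparable result for a convex mean-field model, where the solution is unique and can be found in polynomial time.

Here we show that logarithmic scaling cannot be extended to the outer part, even for a convex model, unless every polynomial-time computation can be efficiently parallelized ($\mathrm P=\mathrm{NC}$). We use the nearest-neighbor Anderson Hamiltonian of [4] on $N$ sites, add a Hartree term, and construct two families for which computing the density is P-hard.

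1. The first is a dilute electron gas in a bounded periodic potential in three dimensions, with Coulomb repulsion. The linear size may be any fixed positive integer power of $\beta$. An $L^1$ density error of $0.9$ per electron is allowed. For comparison, the answer zero has error $1$.
2. The second is the square or cubic lattice near half filling, with disorder that tends to zero and a general repulsion, which may be purely on-site. Here $\beta$ and the inverse accuracy are large fixed powers of $N$.

On either family, a scheme with efficiently parallelizable iterations and a polylogarithmic iteration count exists if and only if $\mathrm P=\mathrm{NC}$. These are asymptotic worst-case statements. Our input from complexity theory is a theorem of Goldwasser, Kalai and Rothblum [15]. P-completeness has been used in a similar spirit for growth models in statistical physics [16].

Section II introduces the model. Section III defines the class of schemes and the linear program that we encode. The two constructions and the lower bound are in Section IV, and Section V lists what remains open.

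## II. Self-consistent problem for the Fermi operator

Consider the periodic lattice $(\mathbb Z/L\mathbb Z)^d$, with $d=2$ or $3$ and $N=L^d$. Let $h$ have entries $-1$ between nearest neighbors and $0$ elsewhere. We identify a potential with the corresponding diagonal matrix.

The interaction $v$ is a real symmetric convolution. Its eigenvalues $\hat v(k)$, with $k\in[-\pi,\pi)^d$, are assumed to satisfy

$$\hat v(0)=0,\qquad \kappa_1\le \hat v(k)\le\kappa_2|k|^{1-d}\quad(k\ne0),\tag{1}$$

for fixed $\kappa_1,\kappa_2>0$. The first condition represents a uniform neutralizing background. The second allows on-site, screened and $1/r$ repulsion. We call $v$ *Coulombic* if in addition $d=3$ and $\hat v(k)\ge\kappa_1|k|^{-2}$ for $k\neq0$, as for the inverse lattice Laplacian. Implicit constants may depend on $\kappa_1$ and $\kappa_2$.

Given on-site energies $\epsilon_x$ and an electron number $0<N_e<2N$, the self-consistent equations are

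$$H=h+\epsilon+vn,\qquad \rho=\frac{2}{1+e^{\beta(H-\mu)}},\qquad n=\operatorname{diag}\rho,\qquad \operatorname{Tr}\rho=N_e.\tag{2}$$

Call a Hermitian matrix $\gamma$ *admissible* if $0\le\gamma\le2$ and $\operatorname{Tr}\gamma=N_e$, and write $n_\gamma=\operatorname{diag}\gamma$. Equations (2) are the Euler–Lagrange equations of the free energy $\mathcal F=E-S/\beta$ on admissible matrices, where

$$E(\gamma)=\operatorname{Tr}(h+\epsilon)\gamma+\tfrac12\langle n_\gamma,vn_\gamma\rangle,\qquad S(\gamma)=-\operatorname{Tr}\Big[\gamma\ln\frac\gamma2+(2-\gamma)\ln\Big(1-\frac\gamma2\Big)\Big].$$

Since $\mathcal F$ is strictly convex, the solution $\rho$ is unique and real. Jensen's inequality and the bound $-(2-t)\ln(1-t/2)\le t$ give

$$0\le S(\gamma)\le N_e\Big(1+\ln\frac{2N}{N_e}\Big)\le 2N.\tag{3}$$

As in [4], the error of a computed density $\hat n$ is measured per electron:

$$\Delta n_{\rm rel}=\|\hat n-n\|_1/N_e .$$

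A standard argument shows that polynomially many iterations suffice. Let $\mathcal G(V)$ be the minimum of $\operatorname{Tr}(h+\epsilon+V)\gamma-S(\gamma)/\beta$ over admissible $\gamma$, and let $n[V]$ be the density of the minimizer. The function $-S$ is strongly convex with modulus $2$ in the Frobenius norm. Hence $\mathcal G$ is concave, and its gradient $n[V]$ has Lipschitz constant $\beta/2$.

Consider simple mixing,

$$V\leftarrow V+\alpha\,(v\,n[V]-V),\qquad \alpha=(1+\beta\|v\|/2)^{-1}.$$

For $V=v^{1/2}w$, this is gradient descent on $\frac12\|w\|^2-\mathcal G(v^{1/2}w)$, whose Hessian lies between $1$ and $1/\alpha$. Each iteration therefore contracts by $1-\alpha$. Starting from $V=0$, we obtain $D$ digits after

$$O\big((1+\beta\|v\|)(D+\ln N\beta)\big)\tag{4}$$

iterations. Contraction also controls rounding errors, so the density is computable in time polynomial in $N$, $\beta$ and $D$.

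## III. Iterative schemes and cost analysis

The class P consists of the problems solvable in polynomial time. The class NC consists of those solvable by logspace-uniform Boolean circuits of polynomial size and polylogarithmic depth. It is conjectured that $\mathrm P\ne\mathrm{NC}$ [17]. We call a task *P-hard* if every problem in P can be decided by one call to it, with preprocessing and postprocessing in NC.

In all our instances, $N$ and $\beta$ are polynomially related and the input numbers have $O(\ln N)$ digits. We assume that $\hat v(k)$ can be evaluated to $O(\ln N)$ digits in NC, as is true of the usual explicit formulas.

A *scheme* acts on a state of polynomially many bits, which initially contains the whole input. One *step* applies a fixed NC map to this state. When the scheme stops, the state contains $\hat n$ and no longer changes.

A step can contain polylogarithmically many successive rounds of matrix products, linear solves [18] and entrywise arithmetic, with polynomially many such operations in each round. Thus each of the following, carried out to $O(\ln N)$ digits, fits in one step:

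- an evaluation of the Fermi operator by a multipole or pole expansion, including the search for $\mu$;
- an Anderson, Pulay or Broyden update that uses the full history;
- the construction and application of a preconditioner as in [9–11];
- a Newton update with the full response matrix, followed by a line search on a grid.

The scheme may also vary the temperature along the way. A lower bound on steps therefore applies to iteration counts. It also applies to the multiplication count $n_{\rm MM}$ of [4], provided that the work between successive multiplications is in NC.

We will encode linear programs in (2). The classical hardness proofs for linear programming and Markov decision processes [19, 20] allow exponentially large multipliers or exponentially small margins. Our constructions would then need an exponentially large $\beta$, which says nothing about algorithms that are polynomial in $\ln\beta$. We use the following well-conditioned version, derived from [15] in Appendix A.

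**Lemma 1.** *Fix a problem in P. From an input one can compute, in NC, an $m\times m$ matrix $C$ and a vector $c\in\mathbb R^m$, with entries in $\{0,\pm\frac12,\pm1\}$ and the last column of $C$ equal to zero, such that the following holds. There exist a probability vector $\lambda$, a vector $q\in[-2,2]^m$ and a number $\tau$ with*

$$C^T\lambda=0,\qquad c^T\lambda=-\tau,\qquad (Cq)_i\le c_i+\tau\quad(1\le i\le m).\tag{5}$$

*If the answer is yes, then $\tau\ge1/m$. If it is no, then $\tau\le-1/m$. The size $m$ is a power of two, depends only on the input length, is polynomially bounded in it, and may be taken larger than any given constant.*

The Hamiltonians below are built from $C$ and $c$ alone. The quantities $\lambda$, $q$ and $\tau$ enter only the analysis.

## IV. Hard examples

### A. Periodic three dimensional model with Coulomb interaction

In this example the electrons move on $m+1$ interpenetrating networks of wires. The fractions of the charge on the networks are the unknowns of the linear program. The Coulomb energy of the longest wavelengths enforces its constraints.

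Let $v$ be Coulombic, fix an integer $\nu\ge1$, and set

$$s=m(m+1),\qquad R=m^{13}s,\qquad R_e=m^6R,\qquad \eta=m^{-40},\qquad\beta=m^{43}.\tag{6}$$

Let $L$ be the least multiple of $R_e$ with $L\ge\beta^\nu$, and put $N_e=2(L/R_e)^3$. The networks will have period $s$ and the potential will have period $R$. We add to $C$ a zero row with index $0$, and set $c_0=0$.

**The Hamiltonian.** For $0\le i\le m$, let $\Gamma_i$ be the set of sites with at least two coordinates congruent to $im$ modulo $s$. This is a cubic network of lines. Its *nodes* are the sites with all three coordinates congruent to $im$. For sites on two different networks, some coordinate is prescribed for both, so their lattice distance is at least $m$.

Let $\Omega_i$ be the set of sites whose nearest network is $\Gamma_i$, with ties given to the smallest index. A shortest path from a site of $\Omega_i$ to $\Gamma_i$ stays in $\Omega_i$. Define

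$$g_x=2^{-\operatorname{dist}(x,\,\cup_i\Gamma_i)},\qquad f_i(x)=\Big(1+\frac1{2m}\sum_{j=1}^mC_{ij}\cos\frac{2\pi jx_1}{R}\Big)^{1/2},$$

so that $\frac12\le f_i^2\le\frac32$. For $x\in\Omega_i$ put

$$\psi_x=f_i(x)g_x,\qquad \epsilon^*_x=\sum_{x'\sim x}\frac{\psi_{x'}}{\psi_x},\qquad \epsilon_x=\epsilon_x^*+\eta c_i .\tag{7}$$

Neighboring values of $\psi$ have ratio at most $2\sqrt3$, so $|\epsilon_x|<21$. We round $\epsilon$ periodically, to within $1/\beta$. This changes $E/N_e$ by at most $1/\beta$, which the error terms below absorb. The rounded energies are computable in NC.

The matrix $H_*=h+\epsilon^*$ has the usual ground-state representation as a sum over bonds,

$$\langle\psi u,H_*\psi u\rangle=\sum_{\langle x,x'\rangle}\psi_x\psi_{x'}|u_x-u_{x'}|^2 .\tag{8}$$

Set

$$G_i=\frac{g^2\mathbf 1_{\Omega_i}}{\sum_{x\in\Omega_i}g_x^2},\qquad \phi_i=f_i\sqrt{G_i}.$$

The function $G_i$ has period $s$ and sum $1$. Also $G_i\le s^3/N$, because $g=1$ at the $N/s^3$ nodes of $\Gamma_i$.

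Suppose that $F$ contains only wavevectors $(2\pi j/R,0,0)$ with $|j|\le2m$. None of the nonzero ones is a wavevector of $G_i$, so

$$\sum_xG_i(x)F(x)=\frac1N\sum_xF(x).\tag{9}$$

In particular the $\phi_i$ are normalized. They are orthogonal because their supports are disjoint.

**Upper bound on the energy.** If $\tau>0$, take the weights $\lambda$ of Lemma 1, with $\lambda_0=0$. If $\tau<0$, take instead $\lambda_0=1$ and all other weights zero. In both cases

$$\sum_i\lambda_if_i^2=1,\qquad \sum_i\lambda_ic_i=\min(0,-\tau).\tag{10}$$

Let $k$ run over the $N_e/2$ wavevectors in $\frac{2\pi}{L}\{0,\dots,L/R_e-1\}^3$, and put $\phi_{ik}(x)=\phi_i(x)e^{\mathrm ik\cdot x}$. These functions are orthonormal, since $\phi_i^2$ has period $R$ and no two of the wavevectors differ by a vector of $\frac{2\pi}R\mathbb Z^3$. Hence

$$\gamma=2\sum_{i,k}\lambda_i|\phi_{ik}\rangle\langle\phi_{ik}|$$

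is admissible. Its density is $n_\gamma=N_e\sum_i\lambda_if_i^2G_i$.

Apply (8) to $\phi_{ik}$. The bonds inside $\Omega_i$ contribute $O(R_e^{-2})$. On a bond leaving $\Omega_i$ we have $g_xg_{x'}\le2^{1-m}$, so these bonds contribute $O(s^32^{-m})$ in total. Thus $\operatorname{Tr}H_*\gamma=O(m^{-42})N_e$.

By (10), the mean values of the $G_i$ contribute only a constant to $n_\gamma$. All its other Fourier components have wavevectors of length at least $2\pi/s-2\pi m/R\ge\pi/s$. Consequently

$$\langle n_\gamma,vn_\gamma\rangle\le O(s^2)\,\|n_\gamma\|_1\|n_\gamma\|_\infty=O(s^5R_e^{-3})N_e=O(m^{-53})N_e .$$

We have $\mathcal F(\rho)\le\mathcal F(\gamma)$, and (3) gives $S(\rho)/\beta=O(m^{-43}\ln m)N_e$. Therefore

$$E(\rho)/N_e\le\eta\min(0,-\tau)+O(m^{-42}).\tag{11}$$

**Lower bound on the energy.** We turn the vector $q$ into a test potential of mean zero,

$$W(x)=-4m\eta\sum_{j=1}^mq_j\cos\frac{2\pi jx_1}{R}.$$

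It satisfies $\|W\|_\infty\le8m^2\eta$ and $\|W\|_2^2\le32m^3\eta^2N$. By (9),

$$\langle\phi_i,W\phi_i\rangle=-\eta(Cq)_i .\tag{12}$$

Since $v$ is Coulombic, $1/\hat v=O(m^2/R^2)$ on the wavevectors of $W$. Completing the square gives

$$\tfrac12\langle n,vn\rangle\ge\langle W,n\rangle-\tfrac12\langle W,v^{-1}W\rangle\ge\langle W,n\rangle-O(m^{-42})N_e ,\tag{13}$$

where we used $\eta^2m^5R^{-2}R_e^3=O(m^{-42})$.

Define $W'=W+\eta(Cq)_i$ on $\Omega_i$. We claim that

$$H_*+W'\ge-O(m^{-42}).\tag{14}$$

This operator has period $R$ and nonpositive off-diagonal entries. Its ground state on the torus of side $R$ is positive and extends to a positive eigenvector on the full lattice. By the Perron–Frobenius theorem, it is enough to prove (14) on the smaller torus. We work there for the next three paragraphs, with the $\phi_i$ normalized accordingly.

Let $\mathcal E_i$ be the part of (8) coming from bonds inside $\Omega_i$. Join each $x\in\Omega_i$ to a node $\hat x$ by taking a shortest path to $\Gamma_i$ and then following a wire. This path has length at most $2s$, and $g\ge g_x$ along it. Each bond belongs to $O(s^3)$ such paths. By Cauchy–Schwarz,

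$$\sum_{x\in\Omega_i}\psi_x^2|u_x-u_{\hat x}|^2\le O(s^4)\,\mathcal E_i .$$

The nodes form a torus of side $R/s$, and adjacent nodes are joined by disjoint wires of length $s$. Let $\bar u$ be the mean of $u$ over the nodes. The Poincaré inequality on that torus gives $\sum_{\rm nodes}|u-\bar u|^2\le O(R^2/s)\mathcal E_i$. Each node equals $\hat x$ for $O(s^3)$ sites, so

$$\sum_{x\in\Omega_i}\psi_x^2|u_x-\bar u|^2\le O(s^2R^2)\,\mathcal E_i .$$

Summing over $i$ gives $H_*\ge\delta(1-\Pi)$, where $\Pi$ projects onto the span of the $\phi_i$ and $1/\delta=O(s^2R^2)$.

By (12), $\Pi W'\Pi=0$. For a unit vector $\chi$ with $t=\|(1-\Pi)\chi\|$, it follows that

$$\langle\chi,(H_*+W')\chi\rangle\ge\delta t^2-2\|W'\|t\ge-\|W'\|^2/\delta\ge-O(\eta^2m^4s^2R^2).$$

With the parameters (6), this is (14).

Now let $p_i=N_e^{-1}\sum_{x\in\Omega_i}n_x$ be the fraction of the self-consistent charge in $\Omega_i$. Equations (13), (14) and (5) yield

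$$E(\rho)/N_e\ge\eta\sum_{i=1}^mp_i\big(c_i-(Cq)_i\big)-O(m^{-42})\ge-\eta\tau(1-p_0)-O(m^{-42}).\tag{15}$$

**Reading off the answer.** Comparing (11) with (15), we find

$$-\tau(1-p_0)\le\min(0,-\tau)+O(m^{-2}).$$

If $\tau\ge1/m$, then $p_0=O(1/m)$. If $\tau\le-1/m$, then $1-p_0=O(1/m)$. The charge inside $\Omega_0$ minus the charge outside is therefore $(-1+o(1))N_e$ in the first case and $(1-o(1))N_e$ in the second. For large $m$, an $L^1$ error of $0.9N_e$ cannot change its sign. We have proved the following result.

**Theorem 1.** *Let $v$ be Coulombic and let $\nu\ge1$ be a fixed integer. Computing the solution of (2) with $\Delta n_{\rm rel}\le0.9$ is P-hard. This holds for potentials with $|\epsilon_x|\le21$ and period less than $\beta$, linear size $\beta^\nu\le L\le2\beta^\nu$, and mean density $N_e/N$ of order $\beta^{-63/43}$.*

The same proof allows any constant below $1$ in place of $0.9$.

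### B. Weakly disordered Anderson model near half filling

The preceding example uses low density and the long range of the interaction. The second uses neither. We show that it is hard to decide whether the states on the Fermi surface can screen a given charge distribution. Throughout this subsection, $v$ is any interaction satisfying (1), and $L=4m^2$.

**The states at the Fermi level.** For $d=2$, take $H_*=h$. Its eigenvalues are

$$-4\cos\frac{k_1+k_2}2\cos\frac{k_1-k_2}2 .$$

The nonzero ones have modulus at least $16/L^2$. The kernel consists of the functions $(-1)^{x_1}[f(x_1+x_2)+g(x_1-x_2)]$, with $f$ and $g$ arbitrary functions on $\mathbb Z/L\mathbb Z$.

For $d=3$, take $H_*=h+\theta\,\mathbf 1_{\{x_3\text{ odd}\}}$ with $0<\theta\le L^{-2}$. The motion along $x_3$ separates, and has energies

$$e_\pm(k)=\frac\theta2\pm\sqrt{\frac{\theta^2}4+4\cos^2k},\qquad k\in\tfrac{2\pi}L\mathbb Z\cap[0,\pi).$$

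At $k=\pi/2$ these are $\theta$ and $0$, the latter with eigenvector $\cos(\pi x_3/2)$. At every other $k$ we have $|\cos k|\ge4/L$, and therefore

$$|\partial_\theta e_\pm-\tfrac12|\le\theta L/32 .\tag{16}$$

Thus every level of $H_*$ that does not involve the mode $\cos(\pi x_3/2)$ increases with $\theta$ at a rate of at least $1/4$. Such a level lies in $(-N^{-2},N^{-2})$ for at most one of the values $\theta=9jN^{-2}$, $1\le j\le N$. There are fewer than $N$ such levels, so some value avoids this interval for all of them. By evaluating all candidates in parallel, we find one for which these levels have modulus at least $N^{-2}/2$.

In both dimensions, every nonzero eigenvalue of $H_*$ now has modulus at least $N^{-2}/2$. Let $P_-$, $P_0$ and $P_+$ be its negative, zero and positive spectral projectors. Put $J_x=1$ for $d=2$ and $J_x=\cos^2(\pi x_3/2)$ for $d=3$. Writing a matrix as a Gram matrix, we see that the diagonals of real positive semidefinite matrices supported on $\ker H_*$ are exactly the functions

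$$J_x\,\|u_{x_1+x_2}+w_{x_1-x_2}\|^2,\tag{17}$$

where $u_a$ and $w_b$, for $a,b\in\mathbb Z/L\mathbb Z$, are arbitrary Euclidean vectors.

**A distance problem.** We next define numbers $z_{ab}$ that have the form $\|u_a+w_b\|^2$ when $\tau<0$, and are not close to that form when $\tau>0$. The certificate used for the second case is a form of the duality between factorization norms and weighted trace norms; see, for example, [21].

Among the even labels $a$, keep $a=0$ as an anchor and identify $m^2$ others with the pairs $(i,r)$, $1\le i,r\le m$. Among the even labels $b$, keep $b=0$ as an anchor and identify $m$ others with $t=1,\dots,m$. All remaining labels, including the odd ones, are padding.

Let $Q$ be the orthogonal Sylvester–Hadamard matrix of order $m$, whose entries are $\pm m^{-1/2}$. Put $A_{ij}=2+C_{ij}$ and $\xi=1/(32m^4)$, and define

$$y_{(i,r)}=\frac1m\Big(\sum_jA_{ij}+\xi c_i\Big),\qquad y'_t=1+8\xi^2m^2,\qquad M_{(i,r),t}=\sum_jQ_{rj}\sqrt{A_{ij}}\,Q_{tj}.$$

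Set $y$ and $y'$ equal to $0$ at the anchors and to $10$ at the padding labels. Set all other entries of $M$ to zero. Finally, let

$$z_{ab}=y_a+y'_b+2M_{ab}.\tag{18}$$

Suppose first that $\tau<0$, so that $Cq\le c$. The last column of $C$ vanishes, so we may change $q_m$ to arrange $\sum_jq_j=0$, with all $|q_j|\le2m$. Put $X_j=1+\xi q_j$ and

$$u_{(i,r)}=\big(Q_{rj}\sqrt{A_{ij}X_j}\big)_j,\qquad w_t=\big(Q_{tj}/\sqrt{X_j}\big)_j ,$$

and let the other vectors be zero. Then $\langle u_a,w_b\rangle=M_{ab}$ and $\|u_a\|^2\le y_a$. Since $1/X_j\le1-\xi q_j+2\xi^2q_j^2$, we also have $\|w_b\|^2\le y'_b$. Give each vector a component in a new orthogonal direction of its own, so that these inequalities become equalities. We obtain

$$\|u_a+w_b\|^2=z_{ab}\quad\text{for all }a,b.\tag{19}$$

Suppose next that $\tau\ge1/m$. By (5), $\sum_i\lambda_iA_{ij}=2$ for every $j$. Hence $\sum_{i,r}\lambda_iM_{(i,r),t}M_{(i,r),t'}=2\delta_{tt'}$. For arbitrary vectors, expanding $\sum_{i,r}\lambda_i\|u_{(i,r)}-\sum_tM_{(i,r),t}w_t\|^2$ gives

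$$\sum_{i,r}\lambda_i\|u_{(i,r)}\|^2-2\sum_{i,r,t}\lambda_iM_{(i,r),t}\langle u_{(i,r)},w_t\rangle+2\sum_t\|w_t\|^2\ge0.\tag{20}$$

If the squared norms and inner products are replaced by $y$, $y'$ and $M$, the left side becomes

$$(2m-\xi\tau)-4m+2m(1+8\xi^2m^2)\le-\frac1{64m^5}.\tag{21}$$

Now assume that some vectors satisfy (19) on the even labels up to an error $\varepsilon\le1$. Translating the two families in opposite directions, we may take $u_0=0$. Then $\|w_0\|\le\sqrt\varepsilon$. The equations involving an anchor show that the squared norms in (20) equal $y$ and $y'$ up to $O(\sqrt\varepsilon)$. The remaining equations then give the same accuracy for the inner products.

The coefficients in (20) have total modulus $O(m^2)$. Comparison with (21) therefore gives

$$\varepsilon\ge\kappa_0\,m^{-14},\tag{22}$$

for an absolute constant $\kappa_0>0$.

**The Hamiltonian.** Define

$$\Sigma=\sum_xJ_xz_{x_1+x_2,\,x_1-x_2},\qquad \zeta_x=\frac2\Sigma J_xz_{x_1+x_2,\,x_1-x_2}.$$

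We have $-10\le z_{ab}\le20$. Moreover $z_{ab}=20$ when both labels are odd, which happens on half of the sites of each plane. Thus $\Sigma$ is of order $N$, $\zeta_x=O(1/N)$ and $\sum_x\zeta_x=2$. The instance is

$$Z=2\operatorname{diag}P_-+\zeta,\qquad N_e=2\operatorname{Tr}P_-+2,\qquad \epsilon=H_*-h-vZ,\qquad\beta=N^{31},\tag{23}$$

with $\epsilon$ rounded to within $1/\beta$. The eigenvectors of $H_*$ are explicit, so these data are computable in NC.

This system is nearly half filled. Indeed, the spectrum of $h$ is symmetric and $\|H_*-h\|\le L^{-2}$. At most $2L^{d-1}$ levels of $h$ lie in $[-L^{-2},L^{-2}]$, because distinct values of $2\cos k_d$ are at least $16/L^2$ apart. Hence $N_e/N=1+O(1/L)$.

The disorder is weak. By Cauchy–Schwarz and (1),

$$\|v\zeta\|_\infty\le\Big(\frac1N\sum_k\hat v(k)^2\Big)^{1/2}\|\zeta\|_2=O\big(\sqrt{\ln L}/L\big).$$

For $d=2$, $\operatorname{diag}P_-$ is constant and is annihilated by $v$. For $d=3$, it is a constant plus $(-1)^{x_3}$ times the coefficient $N^{-1}\operatorname{Tr}[P_-(-1)^{x_3}]$. The expectation of $(-1)^{x_3}$ in a separated eigenvector is $1-2\partial_\theta e_\pm$. By (16), this is $O(1/L)$, except for the fraction $2/L$ of the eigenvectors that have $k=\pi/2$. The coefficient is therefore $O(1/L)$. In either dimension, $|\epsilon_x|\le L^{-1/2}$ for large $m$.

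**Reading off the answer.** Up to an additive constant and a rounding error of at most $N_e/\beta$,

$$E(\gamma)=\operatorname{Tr}H_*\gamma+\tfrac12\langle n_\gamma-Z,\,v(n_\gamma-Z)\rangle .$$

The first term is at least $E_0=2\operatorname{Tr}H_*P_-$.

If $\tau<0$, then (17) and (19) provide a matrix $\gamma_0\ge0$ supported on $\ker H_*$ with diagonal $\zeta$. Its trace is $2$, so $2P_-+\gamma_0$ is admissible. This state attains $E_0$ and has density $Z$. We compare its free energy with that of $\rho$. Since $n-Z$ has sum zero, (1) and (3) give $\kappa_1\|n-Z\|_2^2=O(N/\beta)$. Thus

$$\|n-Z\|_2=O(N^{-15})\qquad(\tau<0).\tag{24}$$

If $\tau>0$, we claim that for large $m$

$$\|n-Z\|_2>N^{-14}.\tag{25}$$

Suppose not. The self-consistent Hamiltonian is $H_*+V$, where $V$ is $v(n-Z)$ plus the rounding error. Since $\|v\|=O(N)$, we have $\|V\|_\infty=O(N^{-13})$.

The matrix $\rho$ minimizes $\operatorname{Tr}(H_*+V)\gamma-S(\gamma)/\beta$ over admissible $\gamma$. Comparison with any admissible state that attains $E_0$ gives $\operatorname{Tr}H_*\rho-E_0=O(N^{-12})$. The gap of $H_*$ then implies

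$$\operatorname{Tr}P_+\rho+\operatorname{Tr}P_-(2-\rho)=O(N^{-10}).$$

Put $Y=\rho-2P_-$. Using $\rho^2\le2\rho$ and $(2-\rho)^2\le2(2-\rho)$, we find

$$\|Y(1-P_0)\|_F^2=\|\rho P_+\|_F^2+\|(2-\rho)P_-\|_F^2=O(N^{-10}).$$

As $Y$ is symmetric, it differs from $P_0YP_0=P_0\rho P_0$ by $O(N^{-5})$ in norm. The diagonal of $Y$ is $\zeta+n-Z$. Hence the diagonal of $P_0\rho P_0$ equals $\zeta$ up to $O(N^{-5})$.

Apply (17) to $\frac\Sigma2P_0\rho P_0$. This gives vectors that satisfy (19) on the even labels with error $O(N^{-4})=O(m^{-16})$, contradicting (22). This proves (25).

An output with $\Delta n_{\rm rel}\le N^{-16}$ satisfies $\|\hat n-n\|_2\le2N^{-15}$. By (24) and (25), comparing $\|\hat n-Z\|_2$ with $\frac12N^{-14}$ determines the sign of $\tau$. This establishes our second result.

**Theorem 2.** *Let $d=2$ or $3$, and let $v$ satisfy (1). Computing the solution of (2) at $\beta=N^{31}$ with $\Delta n_{\rm rel}\le N^{-16}$ is P-hard. This holds for on-site energies $|\epsilon_x|\le L^{-1/2}$ and filling $N_e/N=1+O(1/L)$.*

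### C. Number of iterations

Take either family, together with its accuracy requirement. An input of length $\ell$ for a problem in P is converted to an instance with $N,\beta\le\ell^{\,a}$, where $a$ does not depend on the scheme. Suppose that a scheme stops with a correct answer within $K$ steps. Composing the reduction, $K$ copies of the step and the final comparison gives a circuit of size $K\ell^{O(1)}$ and depth $K(\ln\ell)^{O(1)}$.

The spectral width is at most polynomial in $N$. Hence any bound on $K$ that is polylogarithmic in $N\beta\Delta\epsilon$ places the problem in NC. Similarly, a bound $K=O(\beta^{\,b/2a})$ gives depth $O(\ell^{\,b})$.

Conversely, the density is computable in polynomial time by (4). If $\mathrm P=\mathrm{NC}$, every bit of that output is computable in NC, so a single step suffices. Altogether we have the following theorem.

**Theorem 3.** *Consider schemes in the sense of Section III, on the instances and at the accuracy of either Theorem 1 or Theorem 2.*

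*(i) A scheme that always succeeds within $(\ln N\beta\Delta\epsilon)^{O(1)}$ steps exists if and only if $\mathrm P=\mathrm{NC}$.*

*(ii) Suppose that, for some $b>0$, a problem in P has no polynomial-size circuits of depth $O(\ell^{\,b})$. Then there is $b'>0$ such that no scheme always succeeds within $O(\beta^{\,b'})$ steps.*

Under the hypothesis of (ii), the optimal worst-case count on these families lies between two powers of $\beta$, the upper one being given by (4).

Finally, we explain why one example has low density and the other has high accuracy. Let $\rho'$ and $n'$ solve (2) at an inverse temperature $\beta'\le\beta$. Convexity and (3) give

$$\frac{\kappa_1}2\|n'-n\|_2^2\le\mathcal F_\beta(\rho')-\mathcal F_\beta(\rho)\le\frac{2N}{\beta'},\qquad\text{so}\qquad \frac{\|n'-n\|_1}{N_e}\le\frac{2N}{N_e\sqrt{\kappa_1\beta'}} .$$

When both the density and the accuracy are fixed, the temperature can therefore be raised to a fixed value. Any unbounded dependence on $\beta$ requires at least one of them to vary, and Theorems 1 and 2 show that either is enough.

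## V. Conclusion

The nearly logarithmic multiplication count for a given Hamiltonian has no polylogarithmic counterpart for the self-consistent problem, unless $\mathrm P=\mathrm{NC}$. The obstruction occurs for a strictly convex free energy, and it persists for an on-site interaction, where there is no Coulomb singularity to precondition. Solving the linearized problem exactly does not remove it, because such a solve counts as a single step.

Our examples are specially designed, and their exponents are large and unoptimized. In the second example the temperature lies far below the spacing between distinct levels of the clean system near the Fermi energy. The results therefore do not predict iteration counts for typical materials. It remains open to determine the optimal power of $\beta$, and to decide whether polylogarithmically many iterations suffice for independently sampled disorder.

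## Appendix A: The Goldwasser–Kalai–Rothblum theorem and the linear program

In a public-coin interactive proof, a verifier tosses coins that the prover can see, and reads the prover's replies one bit at a time. It can recall earlier bits only by storing them in its work space.

**Theorem 4** (Goldwasser, Kalai and Rothblum [15]). *Every problem in P has a public-coin interactive proof whose verifier uses polynomial time and logarithmic space. The acceptance probability, maximized over provers, is at least $2/3$ on yes inputs and at most $1/3$ on no inputs.*

We derive Lemma 1 by the standard passage from such a game to a linear program [22]. Add a clock so that every run takes exactly $T$ steps. There are polynomially many configurations $\sigma$, each with a time $t_\sigma$, and they can be listed in logarithmic space.

A configuration with $t_\sigma<T$ has two successors $\sigma'$ and $\sigma''$, and either the prover or a coin selects between them. A deterministic step is treated as a coin toss with equal successors.

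At time $T$, set $p_\sigma=1$ for acceptance and $p_\sigma=0$ for rejection. At earlier times, let $p_\sigma$ be the maximum over the successors for a prover's move, and their mean for a coin toss. Since the coins are public, the value $p$ at the initial configuration $\sigma_0$ is the optimal acceptance probability.

Index the columns of $C$ by the configurations, and take the following rows.

| Row | $(Cq)_i$ | $c_i$ |
|---|---|---|
| Start | $q_{\sigma_0}$ | $1/2$ |
| Each prover's move $\sigma\to\sigma'$ | $q_{\sigma'}-q_\sigma$ | $0$ |
| Coin toss at $\sigma$ | $\frac12(q_{\sigma'}+q_{\sigma''})-q_\sigma$ | $0$ |
| Acceptance at $\sigma$ | $-q_\sigma$ | $-1$ |
| Rejection at $\sigma$ | $-q_\sigma$ | $0$ |

Define

$$\tau=\frac{p-1/2}{T+2},\qquad q_\sigma=p_\sigma-\tau\,(T+1-t_\sigma).$$

Then $|q_\sigma|\le2$, and substitution in each row gives $(Cq)_i\le c_i+\tau$.

Every run uses $T+2$ rows. Let $\lambda_i$ be the probability that a run with an optimal prover uses row $i$, divided by $T+2$. This is a probability vector. The probability of entering a configuration equals that of leaving it or halting there, which is the equation $C^T\lambda=0$. Also $c^T\lambda=(\frac12-p)/(T+2)=-\tau$.

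By Theorem 4, $\tau$ has the required sign and $|\tau|\ge1/(6(T+2))$. Finally, append zero columns, and copies of a row with zero weight in $\lambda$, until $C$ is square, its last column is zero, and its order $m\ge6(T+2)$ is a sufficiently large power of two determined by the input length. The construction of $C$ and $c$ uses logarithmic space and is therefore in NC. This proves Lemma 1.
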